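\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Near-minimax graph Laplacian iteration]{The self-updating graph Laplacian iteration with a shrinking bandwidth is nearly minimax optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
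\textbf{Abstract.}
Graph Laplacian assisted regularization rebuilds a graph with Gaussian weights from every iterate. Its theory gives convergence to some solution of the equation, but does not show that the graph helps. The graph step is the Perona--Malik scheme, and the statistical analysis of such nonlinear diffusions was posed as a challenge by Arias-Castro and Donoho. We prove that this step becomes minimax optimal, up to logarithms, when its bandwidth decreases like $t^{-3/2}$. For a signal or image with $n$ pixels and $s$ jumps, observed in noise of variance $\sigma^2$, the iteration converges and its limit has squared error $O(\sigma^2(1+s)\log^6n)$. No stopping rule is needed, and nothing is assumed about the heights or the geometry of the jumps. With an explicit stopping index, the same iteration is nearly minimax for piecewise Lipschitz signals and images. In one dimension, no other exponent satisfies the underlying deterministic estimate. We derive two noise level free methods for inverse problems. One of them recovers the ground truth at a linear rate from underdetermined random data, globally for linear measurements and locally for phaseless ones.
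\end{quote}

\noindent\textbf{Keywords:} graph Laplacian, Perona--Malik scheme, minimax risk, unknown noise level, compressed sensing, phase retrieval.

\noindent\textbf{MSC codes:} 65J22, 62G08, 94A08, 05C90.

\section{Introduction}

Many imaging tasks ask for an image $u^\dagger\in\mathbb R^n$ from noisy observations of
\begin{equation}\label{eq:model}
\F(u^\dagger)=v .
\end{equation}
Graph-based methods regularize \eqref{eq:model} with a Laplacian built from a preliminary reconstruction \cite{Bia}. Bajpai and Giri \cite{BG} rebuild it at every step of the iteration
\begin{equation}\label{eq:BG}
u_{k+1}=u_k-\alpha_k\F'(u_k)^*\big(\F(u_k)-\hat v\big)-\beta_k\Delta_{u_k}u_k .
\end{equation}
Here $\hat v$ is a mean of repeated measurements, and $\Delta_u$ joins nearby pixels $a,b$ with weight $\exp(-|u(a)-u(b)|^2/\lambda)$. They prove convergence under two stopping rules that do not use the noise level. Variational schemes with an updated graph are analysed in \cite{Ale}. These results concern vanishing noise and identify the limit only as a solution of \eqref{eq:model}, or as a member of a set of solutions. In \cite{BG} the graph term is estimated as a perturbation, and the same conclusions hold without it. They leave open the question that motivates the method: does a graph learned from the noisy iterate lead to the ground truth, and how accurately?

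For nearest neighbours, the graph step in \eqref{eq:BG} is the explicit scheme of Perona and Malik \cite{PM}. It descends a nonconvex energy and has no general comparison principle \cite{Ese}, and the choice of its stopping time is a problem of its own \cite{MN}. Arias-Castro and Donoho \cite{AD} called the claim that nonlinear diffusions beat linear filters on images with edges the \emph{PDE folk theorem}, and left it open. For piecewise Lipschitz images with $N\times N$ pixels, they showed that moving averages and median filters have mean squared error of order $N^{-2/3}$. Their two-scale median filter reaches $N^{-6/7}$ for well-separated edges, while the minimax benchmark is $N^{-1}$. The risk bounds for Yaroslavsky's filter and nonlocal means in \cite{ASW,MNB,SWA} concern one or two passes. Adaptive weights smoothing \cite{PS} does recompute its weights, but it averages the original data over growing windows. We know of no near-minimax bound for the Perona--Malik scheme.

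We obtain such bounds by letting the bandwidth shrink:
\begin{equation}\label{eq:sweep}
x_{t+1}=x_t-\beta\,\Delta_{x_t}x_t,\qquad \text{with }\Delta_{x_t}\text{ built from }\lambda=\lambda_t:=\delta^2t^{-3/2}.
\end{equation}
The step size $\beta$ is constant, and $\delta$ is a logarithmic multiple of the noise level. Lowering the contrast threshold during diffusion is an old idea \cite{LC}, related to graduated non-convexity \cite{BZ}. The exponent comes from the following heuristic. After $t$ steps, a jump of height $H$ has slope about $Ht^{-1/2}$. The graph disconnects there once this slope reaches $\sqrt{\lambda_t}$. By then blurring has cost $H^2\sqrt t\approx\delta^2$ per edge, whatever the value of $H$.

The paper makes four contributions. First, Theorem~\ref{thm:main} is a deterministic oracle inequality. Up to logarithms, the limit of \eqref{eq:sweep} has the guarantee known for the $\ell_0$-penalized estimator \cite{FG}. Second, Proposition~\ref{prop:sharp} shows that in one dimension this fails for every other exponent, including a fixed bandwidth, even with the best stopping index. Third, Corollary~\ref{cor:folk} proves the PDE folk theorem for \eqref{eq:sweep} on the classes of \cite{AD}, at the minimax rate up to logarithms. Fourth, Theorems~\ref{thm:rep} and~\ref{thm:cs} give noise level free variants of \eqref{eq:BG} that recover the ground truth.

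For piecewise constant images, bounds with fewer logarithms are known for graph cuts \cite{FG,XF} and, in two dimensions, for total variation \cite{HR}. The point here is that the local explicit iteration \eqref{eq:sweep} nearly attains them. In one dimension it beats total variation denoising, whose worst-case risk is at least of order $\sigma^2\sqrt{sn}/\log^5n$ \cite[Theorem 4.2]{FG}.

Section~\ref{sec:method} fixes the setting. Section~\ref{sec:det} contains the deterministic analysis, and Section~\ref{sec:stat} treats random noise. Section~\ref{sec:end} lists limitations. Two weighted inequalities are proved in the Appendix.

\section{The method}\label{sec:method}

\subsection{Images and graphs}
Let $d\in\{1,2\}$, $\mathcal S=(\mathbb Z/N\mathbb Z)^d$, $n=N^d$ and $L=\log n$. Write $a\sim b$ if $0<\|a-b\|_1\le R$. The integer $R\ge1$ is arbitrary for $d=2$, and $R=1$ for $d=1$. Let $D$ be the degree, and fix $0<\beta\le1/(4D)$. Unless stated otherwise, constants $c,C$ depend only on $R$ and $\beta$, and $N$ exceeds a constant. Balls $\B(a,r)$ refer to the graph distance, so $|\B(a,r)|\le C(1+r)^d$.

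Orient the edges in a translation invariant way. Put $\nabla y=y(b)-y(a)$ on the edge $(a,b)$, and let $\|\nabla y\|_0$ count the edges with $\nabla y\ne0$. The symbol $\nabla^i$ denotes any product of $i$ differences along edge directions, and $\|\cdot\|$ is the Euclidean norm. Then
\[
\Delta_uu=\nabla^*f_\lambda(\nabla u),\qquad f_\lambda(z)=ze^{-z^2/\lambda}=\phi_\lambda'(z),\qquad \phi_\lambda(z)=\tfrac\lambda2\big(1-e^{-z^2/\lambda}\big).
\]
The function $\phi_\lambda$ increases with $\lambda$, and
\begin{equation}\label{eq:f}
|f_\lambda'|\le1,\qquad |f_\lambda|\le\tfrac12\sqrt\lambda,\qquad \tfrac14\min(z^2,\lambda)\le\phi_\lambda(z)\le\tfrac12\min(z^2,\lambda).
\end{equation}
We write $f_t,\phi_t$ when $\lambda=\lambda_t$, and $\dot x_t=x_{t+1}-x_t$.

\subsection{Sweeps and the noise norm}
Let $P=I-\beta\nabla^*\nabla$ be the linear diffusion step.

\begin{definition}
A \emph{sweep of scale $\delta$} is a sequence $(x_t)_{t\ge1}$ satisfying \eqref{eq:sweep}. The \emph{noise norm} of $\xi\in\mathbb R^{\mathcal S}$ is
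\[
[\xi]:=\max_{1\le t\le N^2}t^{d/4}\|P^{t-1}\xi\|_\infty .
\]
\end{definition}

White noise of variance $\sigma^2$ has noise norm $O(\sigma\sqrt L)$, although its Euclidean norm is about $\sigma\sqrt n$. We use two standard bounds:
\begin{equation}\label{eq:heat}
\|\nabla^iP^{t-1}y\|_\infty\le Ct^{-i/2}\|y\|_\infty\quad(i\le4),\qquad \|P^{t-1}\one_{\{a\}}\|\le C_0t^{-d/4}\quad(t\le N^2).
\end{equation}
For a symmetric, irreducible, aperiodic walk of finite range on $\mathbb Z^d$, one has $\sum_z|p_t(z)-p_t(z+y)|\le C|y|t^{-1/2}$ \cite[Proposition 2.4.1]{LL}. Periodizing gives the first bound for $i=1$, and splitting $P^{t-1}$ into $i$ factors gives the other cases. The second follows from Parseval's identity, since the eigenvalue of $P$ at frequency $k$, $\|k\|_\infty\le N/2$, lies in $[\frac12,1-c|k|^2/N^2]$. In particular $[h]\le C_0\|h\|$.

\subsection{Weighted inequalities}
For $\tau\ge1$, call $\omega:\mathcal S\to(0,\infty)$ \emph{$\tau$-slow} if $\omega(b)\le(1+\tau^{-1/2})\omega(a)$ whenever $a\sim b$. An example is $\exp(-r/(2\sqrt\tau))$ with $r$ a $1$-Lipschitz function. Put $\|y\|_\omega^2=\sum_a\omega(a)y(a)^2$. In sums over edges, $\omega$ is evaluated at the first endpoint. The next lemma follows the exponential weight method of Davies \cite{Dav}.

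\begin{lemma}\label{lem:w}
Let $\omega$ be $\tau$-slow.
\begin{enumerate}
\item[(i)] If $My(a)=y(a)+\beta\sum_{b\sim a}c_{ab}(y(b)-y(a))$ with $c_{ab}=c_{ba}\in[0,1]$, then $\|My\|_\omega^2\le(1+1/\tau)\|y\|_\omega^2$.
\item[(ii)] Attach to each edge a $C^2$ function $G$ with $G''\le1$, and let $y^+=y-\beta\nabla^*G'(\nabla y)$. Then
\[
\sum\omega\,[G(\nabla y^+)-G(\nabla y)]+\|y^+-y\|_\omega^2\le\frac1{2\tau}\sum_{\nabla\omega\ne0}\omega\,G'(\nabla y)^2 .
\]
\end{enumerate}
\end{lemma}

Consider \eqref{eq:sweep} with $\lambda_t=\delta^2t^{-\alpha}$, $\alpha\ge0$. Each step applies a symmetric stochastic matrix, so $\|x_t\|$ is nonincreasing. Part (ii) with $\omega=1$ gives the first of the bounds
\begin{equation}\label{eq:tail}
\sum_{t\ge\tau}\|\dot x_t\|^2\le\min\big(\|\nabla x_\tau\|^2,Dn\lambda_\tau\big),\qquad \sum_{t\ge\tau}\|\dot x_t\|\le C_\alpha(n\tau\lambda_\tau)^{1/2}\quad\text{if }\alpha>1 .
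\end{equation}
The second follows by the Cauchy--Schwarz inequality on dyadic time intervals. Hence every sweep converges.

\section{Convergence analysis for deterministic noise}\label{sec:det}

\subsection{Pure noise}
We first show that noise alone does not disconnect the graph.

\begin{lemma}\label{lem:noise}
There are $c_1,C_1>0$ with the following property. Let $\eta_t$ follow \eqref{eq:sweep} with arbitrary bandwidths $\lambda_t>0$. Let $\nu\in[0,\frac12]$, $A>0$ and $0<\eps\le c_1L^{-1/2}$. Suppose that
\[
\|P^{t-1}\eta_1\|_\infty\le At^{-\nu}\quad\text{and}\quad At^{-\nu-1/2}\le\eps\sqrt{\lambda_t}\qquad(t\le N^2).
\]
Then, for $t\le N^2$ and $0\le i\le3$,
\[
\|\nabla^i\eta_t\|_\infty\le C_1At^{-\nu-i/2},\qquad \|\nabla\dot\eta_t\|_\infty\le CAt^{-\nu-3/2},\qquad \|\eta_t-P^{t-1}\eta_1\|_\infty\le C\eps^2LA .
\]
\end{lemma}

\begin{proof}
Put $\Gamma_t(z)=z-f_t(z)$. Then
\begin{equation}\label{eq:duh}
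\eta_t=P^{t-1}\eta_1+\beta\sum_{k<t}P^{t-1-k}\nabla^*\Gamma_k(\nabla\eta_k).
\end{equation}
Splitting $P^{t-1}$ into two halves and using \eqref{eq:heat}, we can fix $C_1$ so that $\|\nabla^iP^{t-1}\eta_1\|_\infty\le\frac12C_1At^{-\nu-i/2}$. Assume the first assertion at all times $k<t$. For $j=0,1,2$ we have $|\Gamma_k^{(j)}(z)|\le C|z|^{3-j}/\lambda_k$. The mean value theorem, applied once or twice, therefore gives
\begin{equation}\label{eq:Gam}
\|\nabla^j\Gamma_k(\nabla\eta_k)\|_\infty\le C\eps^2Ak^{-\nu-(j+1)/2},\qquad j=0,1,2 .
\end{equation}
Apply $\nabla^i$ to \eqref{eq:duh}. For $k\le t/2$, let all $i+1$ differences act on $P^{t-1-k}$, and use $\sum_{k\le t}k^{-\nu-1/2}\le CLt^{1/2-\nu}$. For $k>t/2$, let $\min(i+1,2)$ differences act on $P^{t-1-k}$ and the others on $\Gamma_k(\nabla\eta_k)$. Each range contributes at most $C\eps^2LAt^{-\nu-i/2}$. For small $c_1$ this closes the induction and proves the third assertion. The second follows from $\dot\eta_t=-\beta\nabla^*(\nabla\eta_t-\Gamma_t(\nabla\eta_t))$ and \eqref{eq:Gam}.
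\end{proof}

\subsection{Stability analysis}
A disconnected edge increases the differences across its neighbours. False edges might therefore spread from a true edge through the noise, like a crack. The next lemma confines them to the diffusion length, up to a logarithm. Put $\rho_t=t^{-d/4}$.

\begin{lemma}[Locality]\label{lem:loc}
There are $c_2,C_2>0$ such that the following holds with $\eps=c_2L^{-1/2}$ and $\Lambda=C_2L$. Let $[\xi]\le\eps$, $T\le N^2$ and $o\in\mathcal S$. Let $(x_t)$ be a sweep of scale $1$ with $x_1=\xi$ on $\B(o,\Lambda\sqrt T)$ and $x_1$ arbitrary elsewhere. Then
\[
|x_t(b)|\le\rho_t/2,\qquad |x_t(b)-x_t(o)|\le\rho_tt^{-1/2}\qquad\big(t\le T,\ b\in\B(o,1)\big).
\]
\end{lemma}

\begin{proof}
Let $(\eta_t)$ be the sweep starting from $\xi$. Put $y_t=x_t-\eta_t$, $p_t=\nabla\eta_t$ and $\chi_t=t^{d/4-1}\ge\sqrt{\lambda_t}$. Note that $\lambda_t/\chi_t=\rho_tt^{-1/2}$. Lemma~\ref{lem:noise} with $\nu=d/4$ and $A=\eps$ gives
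\begin{equation}\label{eq:eta}
|\eta_t|\le C_1\eps\rho_t,\qquad |p_t|\le C_1\eps\lambda_t/\chi_t,\qquad |p_{t+1}-p_t|\le C\eps\lambda_t/(t\chi_t).
\end{equation}
Let $K$ be a large constant and $\Lambda=8KL$. Put $\tau_j=\min(2^j,T)$, $\ell_j=KL\sqrt{\tau_j}$, $R_0=\Lambda\sqrt T$ and $R_{j+1}=R_j-2\ell_j$. At the first index $J$ with $\tau_J=T$ we have $R_J\ge KL\sqrt T$. We prove by induction on $j\le J$ that
\begin{equation}\label{eq:ind}
|y_t|\le n^{-2}\quad\text{on }\B(o,R_j)\quad\text{for }t\le\tau_j .
\end{equation}
Since $\rho_tt^{-1/2}\ge n^{-3/2}$, the case $j=J$ and \eqref{eq:eta} imply the lemma.

The case $j=0$ is the hypothesis. Assume \eqref{eq:ind} for some $j<J$, and write $\tau=\tau_j$, $\ell=\ell_j$, $\B=\B(o,R_j)$ and $\B'=\B(o,R_j-\ell)$. The weight
\[
\omega^{r}(a)=\exp\big(-(\operatorname{dist}(a,o)-r+\ell)_+/(2\sqrt\tau)\big)
\]
is $\tau$-slow. It equals $1$ on $\B(o,r-\ell)$ and is at most $2n^{-K/2}$ outside $\B(o,r-1)$. Put $\vartheta=2C_1\eps\chi_\tau\ge4n^{-2}$. Steps 1 and 2 use $\omega=\omega^{R_j}$ to show that
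\begin{equation}\label{eq:crude}
|\nabla x_t|\le4\vartheta\quad\text{on the edges in }\B',\qquad\tau\le t\le\tau_{j+1}.
\end{equation}

\smallskip\noindent\textbf{Step 1: $d=2$.} Here $\chi_t=\rho_t$, so $|x_\tau|\le\vartheta$ on $\B$. Let $z_t=(x_t-\vartheta)_+\one_\B$, so that $z_\tau=0$. Let $M_t$ be the operator of Lemma~\ref{lem:w}(i) formed with the current weights of the edges in $\B$. Let $\partial\B$ consist of the pixels of $\B$ with a neighbour outside $\B$. As $|f_t|\le1$, we have $z_{t+1}\le M_tz_t+\one_{\partial\B}$. Consequently
\[
\|z_t\|_\omega\le C\tau n^{1/2-K/4}\le\vartheta\qquad(\tau\le t\le2\tau)
\]
for large $K$. Thus $x_t\le2\vartheta$ on $\B'$. The same argument for $-x_t$ proves \eqref{eq:crude}.

\smallskip\noindent\textbf{Step 2: $d=1$.} Here $\chi_t=\sqrt{\lambda_t}$, so $|\nabla x_\tau|\le\vartheta$ on the edges in $\B$. We use an entropy of the type introduced by Plotnikov \cite{Plo},
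\[
\Psi_t(z)=\int_0^z(f_t(r)-\vartheta)_+\,dr .
\]
It vanishes for $z\le\vartheta$, and $0\le\Psi_{t+1}\le\Psi_t\le1$. Since $f_t'\le1$, the number $F=f_t(z)-\vartheta$ satisfies
\[
F_+^2\le2\Psi_t(z),\qquad \Psi_t(z+h)-\Psi_t(z)\le\tfrac12(F+h)_+^2-\tfrac12F_+^2\quad(h\in\mathbb R).
\]
Identify edges with their first endpoints, and let $F_t=f_t(\nabla x_t)-\vartheta$. Then $\nabla\dot x_t=PF_t-F_t$ and $(PF_t)_+\le P(F_t)_+$. By Lemma~\ref{lem:w}(i), the sum $V_t=\sum\omega\Psi_t(\nabla x_t)$ obeys
\[
V_{t+1}-V_t\le\tfrac12\|P(F_t)_+\|_\omega^2-\tfrac12\|(F_t)_+\|_\omega^2\le V_t/\tau .
\]
As $V_\tau\le2n^{1-K/2}$, we get $V_t<\vartheta^2$ for $\tau\le t\le2\tau$. For small $\eps$ we have $f_t(r)\ge3r/4$ on $[0,4\vartheta]$, and hence $\Psi_t(4\vartheta)\ge\vartheta^2$. Therefore $\nabla x_t\le4\vartheta$ in $\B'$. The same argument for $-x_t$ proves \eqref{eq:crude}.

\smallskip\noindent\textbf{Step 3: relative energy.} By \eqref{eq:eta}--\eqref{eq:crude}, for small $\eps$,
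\begin{equation}\label{eq:range}
|\nabla y_t|\le\chi_t\quad\text{on the edges in }\B',\qquad1\le t\le\tau_{j+1}.
\end{equation}
On each edge define
\[
G_t(z)=\phi_t(p_t+z)-\phi_t(p_t)-f_t(p_t)z .
\]
Then $G_t''\le1$ and $\dot y_t=-\beta\nabla^*G_t'(\nabla y_t)$. We claim that, for $|z|\le\chi_t$,
\begin{equation}\label{eq:G}
G_t'(z)^2\le\min(z^2,\lambda_t)\le CG_t(z),\qquad G_{t+1}(z)\le(1+C/t)G_t(z).
\end{equation}
The reason is that $|p_tz|\le C_1\eps\lambda_t$. A similar product condition makes harmonic functions minimize the Mumford--Shah functional \cite{ABD}.

The first inequality follows from \eqref{eq:f}. For the second, note that $|p_t|\le\sqrt{\lambda_t}/8$. If $|z|\le\sqrt{\lambda_t}/4$, then $f_t'\ge1/3$ between $p_t$ and $p_t+z$, so $G_t(z)\ge z^2/6$. Otherwise $\phi_t(p_t+z)\ge\lambda_t/256$, while the other two terms of $G_t$ are at most $C\eps\lambda_t$ in size.

For the third, regard $G$ as a function of $(p,\lambda)$ on the segment from $(p_t,\lambda_t)$ to $(p_{t+1},\lambda_{t+1})$. There
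\[
|\partial_pG|=|f_\lambda(p+z)-f_\lambda(p)-f_\lambda'(p)z|\le C\min\big(z^2/\sqrt\lambda,|z|\big)\le C\frac{\chi_t}{\lambda_t}\min(z^2,\lambda_t).
\]
The function $\psi=\lambda\partial_\lambda\phi_\lambda$ satisfies $|\psi|\le\lambda$, $\psi'(0)=0$ and $|\psi''|\le C$. Hence
\[
|\lambda\partial_\lambda G|\le C\min(z^2,\lambda+|pz|)\le C\min(z^2,\lambda_t).
\]
Together with \eqref{eq:eta} and $\log(\lambda_t/\lambda_{t+1})\le2/t$, this proves \eqref{eq:G}.

Now take $\omega=\omega^{R_j-\ell}$, and let $\mathcal E_t$ be the sum of $\omega G_t(\nabla y_t)$ over the edges in $\B'$. Apply Lemma~\ref{lem:w}(ii). Since $|G_t'|\le1$ and $|\dot y_t|\le1$ everywhere, the remaining edges contribute at most $Cn^{1-K/2}$ to either side. By \eqref{eq:range}, \eqref{eq:G} and $t\le2\tau$,
\[
\mathcal E_{t+1}+\|\dot y_t\|_\omega^2\le(1+C/t)\,\mathcal E_t+Cn^{1-K/2},\qquad1\le t<\tau_{j+1},
\]
where $C$ does not depend on $K$. As $\mathcal E_1=0$, $\mathcal E_t\ge0$ and $t\le n^2$, we obtain $\|\dot y_t\|_\omega^2\le n^{C-K/2}$. Summing the increments from $y_1=0$ on $\B(o,R_{j+1})$ gives \eqref{eq:ind} for $j+1$, provided $K$ is large.
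\end{proof}

\subsection{The oracle inequality}
For an image $w$, put
\[
s_t(w):=\#\big\{\text{edges with }|\nabla w|>\delta L^{-3}t^{-(d+2)/4}\big\}\le\|\nabla w\|_0 .
\]

\begin{theorem}\label{thm:main}
There are $c,C>0$ such that the following holds. Let $(x_t)$ be the sweep of scale $\delta$ starting from $x_1=u+\xi$, where $u$ is arbitrary and $[\xi]\le c\delta L^{-1/2}$. Then $(x_t)$ converges, and for every $t\ge1$ and every $w\in\mathbb R^{\mathcal S}$,
\begin{equation}\label{eq:main}
\|x_t-w\|^2\le CL^5\|u-w\|^2+CL^4\delta^2\big(1+s_t(w)\big)+\delta^2nt^{-d/2}.
\end{equation}
\end{theorem}

\begin{proof}
By scaling, let $\delta=1$. Take $\eps,\Lambda$ from Lemma~\ref{lem:loc} and $c=c_2/2$. We first prove \eqref{eq:main} at a time $T\le n^2$. Put $\gamma=L^{-3}T^{-(d+2)/4}$. Let $S$ be the set of edges with $|\nabla w|>\gamma$, and let $s=|S|$, $h=u-w$ and $g_t=x_t-w$. In Steps 1--4, $t\le T$.

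\smallskip\noindent\textbf{Step 1: the affected region.} Define a measure on $\mathcal S$ by
\[
\mu(a)=16C_0^2\eps^{-2}h(a)^2+\one\{a\text{ lies on an edge of }S\}+\one\{a=0\}.
\]
Its mass satisfies $\bar s\le1+2s+CL\|h\|^2$. Let $r(a)$ be the least integer $r\ge0$ with $\mu(\B(a,r))\ge1$. This function is $1$-Lipschitz and at most $N$. Moreover
\begin{equation}\label{eq:count}
\#\{a:r(a)\le r\}\le\sum_a\mu(\B(a,r))\le C\bar s(1+r)^d .
\end{equation}
Put $U_t=\{a:r(a)\le2\Lambda\sqrt t\}$.

If $a\notin U_t$, then $t+1\le N^2$ and the ball $\B=\B(a,\Lambda\sqrt{t+1})$ has mass less than $1$. Hence $[h\one_\B]\le\eps/4$. The ball contains no edge of $S$, so
\[
[(w-w(a))\one_\B]\le C\gamma(\Lambda\sqrt t)^{1+d/2}\le C/L\le\eps/4 .
\]
Lemma~\ref{lem:loc} therefore applies to the sweep $x_k-w(a)$, with noise $\xi+(h+w-w(a))\one_\B$. It gives
\begin{equation}\label{eq:good}
|g_k(b)|\le\rho_t,\quad |x_k(b)-x_k(a)|\le\rho_tt^{-1/2}\qquad\big(a\notin U_t,\ b\in\B(a,1),\ k\in\{t,t+1\}\big).
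\end{equation}

Let $\omega_t=\min\{1,\exp(\Lambda-r/(2\sqrt t))\}$ and $W_t=\sum_a\omega_t(a)$. The weight $\omega_t$ is $t$-slow, is nondecreasing in $t$, and equals $1$ on $U_t$. So it varies, in space or in time, only where \eqref{eq:good} is available. Summing \eqref{eq:count} over layers of width $\sqrt t$ gives $|U_t|\rho_t^2\le W_t\rho_t^2\le Z$, where $Z:=CL^2\bar s$. Summation by parts then yields
\begin{equation}\label{eq:X}
\sum_{t\le T}X_t\le CZL,\qquad X_t:=\rho_t^2\big(W_t/t+W_{t+1}-W_t+|U_{t+1}|-|U_t|\big).
\end{equation}
We also have $\|g_1\|_{\omega_1}^2\le2\|h\|^2+2W_1\le CZ$.

\smallskip\noindent\textbf{Step 2: movement of the iterates.} Call an edge \emph{active} at time $t$ if $|\nabla x_t|^2\le6\lambda_t$. Put
\[
E_t=\sum\omega_t\phi_t(\nabla x_t),\qquad Q_t=\sum_{\text{active}}\omega_t|\nabla x_t|^2 .
\]
For real $t$ and $Y=z^2/\lambda_t$, the derivative of $t\phi_t(z)$ is $\frac14\lambda_t(3Ye^{-Y}+e^{-Y}-1)$. This is negative for $Y\ge2$. For every $z$ we also have $(t+1)\phi_{t+1}(z)-t\phi_t(z)\le z^2/2$. Since $2\lambda_t\le6\lambda_{t+1}$, it follows that
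\begin{equation}\label{eq:anneal}
(t+1)\phi_{t+1}(z)\le t\phi_t(z)+z^2\,\one\{z^2\le6\lambda_{t+1}\}.
\end{equation}
Lemma~\ref{lem:w}(ii) and \eqref{eq:good} give
\[
\sum\omega_{t+1}\phi_t(\nabla x_{t+1})+\|\dot x_t\|_{\omega_t}^2\le E_t+CX_t/t .
\]
Multiplying by $t$ and using \eqref{eq:anneal}, we find
\[
(t+1)E_{t+1}+t\|\dot x_t\|_{\omega_t}^2\le tE_t+Q_{t+1}+CX_t .
\]
As $E_1\le CZ$, summation gives
\begin{equation}\label{eq:move}
\sum_{t<T}t\|\dot x_t\|_{\omega_t}^2\le CZL+\sum_{t\le T}Q_t .
\end{equation}

\smallskip\noindent\textbf{Step 3: the active edges.} Let $\theta\ge1$ be chosen below, and put $\theta_t=\theta t^{-1/4}\ge\rho_t$. Let $\Phi_t$ be the Huber function with $\Phi_t(0)=0$ and $\Phi_t'(z)=\max(-\theta_t,\min(z,\theta_t))$. It is convex and nonincreasing in $t$. Put
\[
H_t=\sum_a\omega_t(a)\Phi_t(g_t(a)),\qquad \mathcal M=\max_{t\le T}\|g_t\one_{U_t}\|^2 .
\]
With $j_{ab}=\beta Df_t(x_t(b)-x_t(a))$, the value $g_{t+1}(a)$ is the mean of $g_t(a)+j_{ab}$ over $b\sim a$. By Jensen's inequality,
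\begin{equation}\label{eq:jen}
D\sum_a\omega_t\big[\Phi_t(g_{t+1})-\Phi_t(g_t)\big]\le\sum_{(a,b)}\Big(\omega_t(a)I_{ab}+\nabla\omega_t\big[\Phi_t(g_t(b)-j_{ab})-\Phi_t(g_t(b))\big]\Big),
\end{equation}
where
\[
I_{ab}=\int_0^{j_{ab}}\big[\Phi_t'(g_t(a)+r)-\Phi_t'(g_t(b)-r)\big]\,dr .
\]
By \eqref{eq:good}, the terms with $\nabla\omega_t$ total at most $CW_t\rho_t^2/t$. On $S$ we have $I_{ab}\le2\theta_t|j_{ab}|\le\theta/t$.

Consider an edge outside $S$. By symmetry assume $z=\nabla x_t\ge0$. Then $0\le j_{ab}\le z/4$, and in the integral the first argument of $\Phi_t'$ exceeds the second by at most $\gamma-z/2$. Hence $I_{ab}\le\frac z4(\gamma-z/2)_+\le\gamma^2$.

Call such an edge \emph{regular} if it is active and $|g_t|\le\theta_t$ at both endpoints. On a regular edge with $z\ge4\gamma$, both arguments lie between $g_t(a)$ and $g_t(b)$, where $\Phi_t'$ is the identity. Since $j_{ab}\ge\beta De^{-6}z$, we get $I_{ab}\le-cz^2$. Thus $I_{ab}\le-cz^2+C\gamma^2$ on every regular edge.

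Let $Q_t'$ be the part of $Q_t$ that comes from regular edges. Using $\gamma^2\le\rho_t^2/t$, and \eqref{eq:good} for the change of weight, we obtain from \eqref{eq:jen}
\[
H_{t+1}-H_t+cQ_t'\le CX_t+s\theta/t .
\]
Every other active edge lies in $S$ or has an endpoint with $|g_t|>\theta_t$. Such an endpoint belongs to $U_t$, by \eqref{eq:good}. Therefore
\[
Q_t-Q_t'\le6\lambda_t\big(s+D\mathcal M/\theta_t^2\big)\le C\big(s+\mathcal M/\theta^2\big)/t .
\]
Since $H_1\le CZ$, summation and \eqref{eq:X} give
\begin{equation}\label{eq:Q}
\sum_{t\le T}Q_t\le CL\big(Z+s\theta+\mathcal M/\theta^2\big).
\end{equation}

\smallskip\noindent\textbf{Step 4: closing the estimate.} For $a\in U_T$, let $t_a$ be the first time at which $a\in U_t$. By \eqref{eq:good}, \eqref{eq:X} and the bound on $g_1$,
\[
\sum_{a\in U_T}g_{t_a}(a)^2\le CZL .
\]
For $t\ge t_a$, the Cauchy--Schwarz inequality gives
\[
|g_t(a)-g_{t_a}(a)|^2\le CL\sum_{k<T}k\,\omega_k(a)\,\dot x_k(a)^2 .
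\]
Summing over $a$ and using \eqref{eq:move} and \eqref{eq:Q}, we find
\[
\mathcal M\le CL^2\big(Z+s\theta+\mathcal M/\theta^2\big),
\]
with $C$ independent of $\theta$. Take $\theta$ to be a large constant times $L$. The last term is then absorbed, and $\mathcal M\le CL^4(\bar s+s)$. Outside $U_T$ we have $|g_T|\le\rho_T$. This proves \eqref{eq:main} at time $T$.

\smallskip\noindent\textbf{Step 5: large times.} By \eqref{eq:tail}, $\sum_{t\ge n^2}\|\dot x_t\|\le C$. The last term of \eqref{eq:main} is at most $1$ at time $n^2$, and $s_t(w)$ is nondecreasing in $t$. So \eqref{eq:main} extends to all $t>n^2$.
\end{proof}

\subsection{Sharpness of the exponent}
Let $d=1$, $[\xi]\le1$ and $\|\nabla u^\dagger\|_0\le2$. For $\lambda_t=L^2t^{-3/2}$, Theorem~\ref{thm:main} bounds the squared error of the limit by $CL^6$. Every other exponent loses a power of $N$.

\begin{proposition}\label{prop:sharp}
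Let $d=1$ and $\lambda_t=L^bt^{-\alpha}$, where $b\in\mathbb R$, $\alpha\ge0$ and $\alpha\ne3/2$. There is $\gamma>0$ such that, for all large even $N$, there are $u^\dagger,\xi$ with $\|\nabla u^\dagger\|_0\le2$ and $[\xi]\le1$ for which the iterates starting from $u^\dagger+\xi$ satisfy
\[
\inf_{t\ge1}\|x_t-u^\dagger\|^2\ge N^\gamma .
\]
\end{proposition}

\begin{proof}
Let $\gamma$ be small and let $k\asymp N^{2\gamma}$ be an even integer. Put $\xi(a)=c(k/N)^{1/2}\cos(2\pi ka/N)$. The eigenvalue of $P$ at frequency $j$ is $1-4\beta\sin^2(\pi j/N)$, so $[\xi]\le1$ for small $c$. Also $\|\xi\|^2\asymp k$ and $\|\nabla\xi\|\le2\pi(k/N)\|\xi\|$. Choose an integer $t_0\asymp(N/k)^2$ with $\sqrt{t_0}\,\|\nabla\xi\|\le\|\xi\|/4$.

If $\alpha>3/2$, take $u^\dagger=0$. By \eqref{eq:tail}, for every $t$,
\[
\|x_t-\xi\|\le\sqrt{t_0}\,\|\nabla\xi\|+C_\alpha(Nt_0\lambda_{t_0})^{1/2}.
\]
The last term tends to $0$ for small $\gamma$. Hence $\|x_t\|\ge\|\xi\|/2$.

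If $\alpha<3/2$, let $u^\dagger=\pm kN^{-1/2}$ on the two halves of the cycle. Its orthonormal Fourier coefficients vanish at even frequencies and have size $\asymp k/|j|$ at odd frequencies $j$. Therefore
\[
\|P^{t-1}x_1-u^\dagger\|^2=\|P^{t-1}\xi\|^2+\|(I-P^{t-1})u^\dagger\|^2\ge ck .
\]
Indeed, for $t\le t_0$ the first term suffices. For $t>t_0$ the odd frequencies in $[k,2k]$ suffice. Apply Lemma~\ref{lem:noise} with $\nu=0$, $A=2kN^{-1/2}$ and $\eps^2=4k^2L^{-b}N^{2(\alpha-1)_+-1}$. For small $\gamma$ it gives $\|x_t-P^{t-1}x_1\|\le C\eps^2Lk\le1$ for $t\le N^2$, which settles these times. Finally, $u^\dagger$ has mean zero and norm $k$. For $t>N^2$ we thus have $\|x_t\|\le\|x_{N^2}\|\le(1-c)k+\|\xi\|+1$, and so $\|x_t-u^\dagger\|\ge ck/2$.
\end{proof}

\section{Convergence analysis for random noise}\label{sec:stat}

\begin{assumption}\label{ass}
The entries of all measurement errors are i.i.d.\ and centred. They have variance $\sigma^2\ge0$ and sub-Gaussian norm at most $K_0\sigma$.
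\end{assumption}

Below, $\kappa$ is a sufficiently large constant depending on $R,\beta,K_0$, and other constants may also depend on $K_0$ and $\kappa$. A sweep of scale $0$ is understood to be constant. We use Hoeffding's inequality for sub-Gaussian variables and Bernstein's inequality \cite[Theorems 2.6.3 and 2.8.1]{Ver}. The latter says that a mean of $q$ independent variables of sub-exponential norm at most $B$ deviates from its expectation by more than $zB$, $0<z\le1$, with probability at most $2e^{-cqz^2}$.

\subsection{Repeated measurements}
Let $\F:\mathbb R^n\to\mathbb R^q$ be linear and injective, with pseudoinverse $\F^\dagger$. Let $v_1,\dots,v_m$, $m\ge2$, be noisy copies of $\F u^\dagger$. As in \cite{BG,HJP}, we estimate the noise from their spread.

\begin{algo}\label{alg:1}
Compute the mean $\hat v$ of the $v_i$ and $z_m^2=\frac1{m-1}\sum_i\|v_i-\hat v\|^2$. Run the sweep of scale $\delta=\kappa L\|\F^\dagger\|z_m/\sqrt{mq}$ from $x_1=\F^\dagger\hat v$.
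\end{algo}

\begin{theorem}\label{thm:rep}
Let Assumption~\ref{ass} hold. With probability at least $1-n^{-2}$, the iterates of Algorithm~\ref{alg:1} satisfy, for all $t\ge N^2$ and in the limit $t\to\infty$,
\[
\|x_t-u^\dagger\|^2\le CL^5\min_w\Big\{\|u^\dagger-w\|^2+L\,\frac{\sigma^2\|\F^\dagger\|^2}{m}\big(1+\|\nabla w\|_0\big)\Big\}.
\]
\end{theorem}

\begin{proof}
We may assume $\sigma>0$. Put $\xi=x_1-u^\dagger$ and $\bar\sigma=\sigma\|\F^\dagger\|/\sqrt m$. By \eqref{eq:heat}, each $t^{d/4}P^{t-1}\xi(a)$, $t\le N^2$, has sub-Gaussian norm at most $C\bar\sigma$. A union bound over at most $n^3$ pairs $(a,t)$ gives
\begin{equation}\label{eq:xi}
\mathbb P\big([\xi]>C\bar\sigma\sqrt L\big)\le\tfrac12n^{-2}.
\end{equation}
Next, $z_m^2/q$ is a mean of $q\ge n$ independent sample variances. Each has expectation $\sigma^2$ and sub-exponential norm at most $C\sigma^2$. Thus $\frac12\le\delta/(\kappa L\bar\sigma)\le2$, except with probability $2e^{-cn}$. Theorem~\ref{thm:main} applies for large $\kappa$, and $nt^{-d/2}\le1$ for $t\ge N^2$.
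\end{proof}

\begin{remark}[Optimality]
Let the noise be Gaussian and $D\le s\le Dn$. Let $J$ consist of the $\lfloor s/D\rfloor$ pixels whose columns in $\F$ are shortest. Images supported in $J$ have at most $s$ jumps. The minimax risk over this subspace is that of least squares, namely
\[
\frac{\sigma^2}{m}\operatorname{tr}(\F_J^*\F_J)^{-1}\ge\frac{\sigma^2}{m}\,\frac{n\lfloor s/D\rfloor}{\operatorname{tr}\F^*\F}.
\]
So the rate in Theorem~\ref{thm:rep} is optimal up to $L^6$ whenever the mean and the smallest eigenvalue of $\F^*\F$ are comparable. This holds for denoising. It also holds for the periodic model of full-data X-ray CT in which $d=2$ and $\F^*\F$ has symbol $\asymp(1+|k|)^{-1}$, since both quantities are then of order $1/N$. There $\F^\dagger$ plays the role of filtered back projection.
\end{remark}

\subsection{The PDE folk theorem}
Let $\mathcal C_B$ be the set of $u\in[0,1]^{\mathcal S}$ such that $|\nabla u|\le B/N$ on all but $BN^{d-1}$ edges. For suitable $B$, it contains the samples of the piecewise Lipschitz classes PLIP and CPLIP of \cite{AD}. Indeed, a curve of bounded length meets $O(N)$ edges, and $O(N^{d-1})$ edges wrap around the torus.

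\begin{corollary}\label{cor:folk}
Fix $B$ and $\sigma>0$. Let $x_1=u^\dagger+\xi$, with $\xi$ as in Assumption~\ref{ass}. Run the sweep of scale $\delta=\kappa L\sigma$ up to $T=\lfloor(N/L^3)^{4/(d+2)}\rfloor$. Then, as $N\to\infty$,
\[
\sup_{u^\dagger\in\mathcal C_B}\frac1n\,\E\|x_T-u^\dagger\|^2=O\big(L^6N^{-2d/(d+2)}\big).
\]
\end{corollary}

\begin{proof}
For large $N$ we have $\delta\ge B$, so $s_T(u^\dagger)\le BN^{d-1}$. Outside the event in \eqref{eq:xi}, Theorem~\ref{thm:main} with $w=u=u^\dagger$ bounds the mean squared error by $O(L^6/N+L^2T^{-d/2})$. On that event we use $\|x_T\|\le\|x_1\|$. By the Cauchy--Schwarz inequality, the event then contributes $O(1/n)$.
\end{proof}

The rates $N^{-2/3}$ for $d=1$ and $N^{-1}$ for $d=2$ are minimax already for Lipschitz functions without edges. Moving averages and median filters attain only $N^{-1/2}$ and $N^{-2/3}$; see \cite[Table 1]{AD}.

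\subsection{Underdetermined and phaseless data}
Let $A_0,\dots,A_{J-1}$ be independent $q\times n$ matrices with i.i.d.\ standard normal entries, independent of the noise. We consider two cases:
\[
\F_j(u)=A_ju\quad\text{(linear)},\qquad \F_j(u)=|A_ju|\quad\text{(phaseless, entrywise)}.
\]
Let $\hat v_j$ be the mean of $m\ge1$ noisy copies of $\F_j(u^\dagger)$. The next algorithm alternates the two terms of \eqref{eq:BG}. Tuning a denoiser by the residual is borrowed from approximate message passing \cite{MMB}.

\begin{algo}\label{alg:2}
Choose $u_0$ independently of these data. For $j=0,\dots,J-1$:
\begin{enumerate}
\item Compute $r_j=\F_j(u_j)-\hat v_j$ and $x_1=u_j-q^{-1}\F_j'(u_j)^*r_j$.
\item Run the sweep of scale $\delta_j=\kappa L\|r_j\|/q$ from $x_1$, and set $u_{j+1}=x_{N^2}$.
\end{enumerate}
\end{algo}

The algorithm uses neither $\sigma$ nor the number of jumps.

\begin{theorem}\label{thm:cs}
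There are $c,C,C'>0$ such that the following holds under Assumption~\ref{ass}. Let $s=1+\|\nabla u^\dagger\|_0$, $q\ge C'L^6s$ and $e_*=CL^3\sigma\sqrt{s/(mq)}$. In the phaseless case, assume also that $\|u_0-u^\dagger\|+e_*<cL^{-5/2}\|u^\dagger\|$. Then, with probability at least $1-Jn^{-2}$,
\[
\|u_j-u^\dagger\|\le2^{-j}\|u_0-u^\dagger\|+e_*\qquad(0\le j\le J).
\]
\end{theorem}

\begin{proof}
Condition on $u_j$ and assume the bound at step $j$. Put $e=\|u_j-u^\dagger\|$ and $\varrho^2=e^2+\sigma^2/m$. If $\varrho=0$, then $u_{j+1}=u^\dagger$, so let $\varrho>0$.

\smallskip\noindent\textbf{Step 1: the residual.} Let $\mathbf a$ be a row of $A_j$, and let $Y$ be the corresponding entry of $\F_j(u_j)-\F_j(u^\dagger)$. In the linear case $Y=\langle\mathbf a,u_j-u^\dagger\rangle$. In the phaseless case $|Y|=\min_\pm|\langle\mathbf a,u_j\pm u^\dagger\rangle|$. There $\|u_j+u^\dagger\|\ge e$, so each of the two terms exceeds $e/4$ with probability at least $4/5$. In both cases $\E Y^2\ge ce^2$ and $|Y|\le|\langle\mathbf a,u_j-u^\dagger\rangle|$.

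The entries of $r_j$ are therefore i.i.d., with second moment $\asymp\varrho^2$ and sub-Gaussian norm at most $C\varrho$. By Bernstein's inequality, $\delta_j/\kappa\asymp L\varrho/\sqrt q$ except with probability $2e^{-cq}$.

\smallskip\noindent\textbf{Step 2: the fluctuation.} Let $u=\E x_1$ and $\xi=x_1-u$. For a unit vector $y$, the number $\langle\xi,y\rangle$ is a centred mean of $q$ independent variables. Each is, up to sign, an entry of $r_j$ times $\langle\mathbf a,y\rangle$, and so has sub-exponential norm at most $C\varrho$. Bernstein's inequality, \eqref{eq:heat} and a union bound give $[\xi]\le C\varrho\sqrt{L/q}$, except with probability $\frac12n^{-2}$. For large $\kappa$, the hypothesis of Theorem~\ref{thm:main} follows.

\smallskip\noindent\textbf{Step 3: the bias.} In the linear case $u=u^\dagger$. In the phaseless case, let $\varphi\le2e/\|u^\dagger\|$ be the angle between $u_j$ and $u^\dagger$. Gaussian integration by parts gives
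\[
u=\E\big[\operatorname{sign}\langle\mathbf a,u_j\rangle\,|\langle\mathbf a,u^\dagger\rangle|\,\mathbf a\big]=\Big(1-\frac{2\varphi}\pi\Big)u^\dagger+\frac{2\sin\varphi}\pi\,\frac{\|u^\dagger\|}{\|u_j\|}\,u_j .
\]
Hence $\|u-u^\dagger\|\le2\varphi^2\|u^\dagger\|\le8e^2/\|u^\dagger\|$.

\smallskip\noindent\textbf{Step 4: contraction.} Theorem~\ref{thm:main} with $w=u^\dagger$ and $t=N^2$ gives, for a constant $C_3$,
\[
\|u_{j+1}-u^\dagger\|\le C_3L^{5/2}\|u-u^\dagger\|+C_3L^3\sqrt{s/q}\,\big(e+\sigma/\sqrt m\big).
\]
With $C=2C_3$, $c$ small and $C'$ large, the right side is at most $(e+e_*)/2$. Induction and a union bound over $j$ finish the proof.
\end{proof}

For exact data, $O(sL^6\log(1/\epsilon))$ measurements thus reduce the error by a factor $\epsilon$. Graph cuts need only $O(sL)$ linear measurements \cite{XF}. In one dimension, total variation minimization needs at least of order $\sqrt{sn}$ in the worst case \cite{CX}.

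\section{Concluding remarks}\label{sec:end}
With the bandwidth $\delta^2t^{-3/2}$, the graph term of \eqref{eq:BG} is by itself a nearly optimal estimator for images with edges. For piecewise constant images it removes the need for a stopping rule.

Several limitations remain. The logarithmic powers and the constants have not been optimized, and we make no claim about performance at practical image sizes. Theorem~\ref{thm:cs} uses a new random block at each outer step, so it does not cover sparse-angle CT. We have not treated $d\ge3$, and we do not know whether other exponents work for $d=2$.

\appendix
\section{Proof of Lemma~\ref{lem:w}}
On each edge $(a,b)$ we have $\omega(a)\le2\omega(b)$ and $|\nabla\omega|^2\le\omega(a)\omega(b)/\tau$.

(i) Put $k_{ab}=\beta Dc_{ab}\le1/4$. Then $My(a)$ is the mean of $y(a)+k_{ab}(y(b)-y(a))$ over $b\sim a$. Apply Jensen's inequality, and write $k=k_{ab}$ and $z=\nabla y$. The edge $(a,b)$ contributes to $D(\|My\|_\omega^2-\|y\|_\omega^2)$ at most
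\begin{align*}
-2k\,\nabla\omega\,y(a)z-2k\omega(b)z^2+k^2(\omega(a)+\omega(b))z^2
&\le k\big(2|\nabla\omega|\,|y(a)z|-\omega(b)z^2\big)\\
&\le\frac{|\nabla\omega|^2}{\omega(b)}\,y(a)^2\le\frac{\omega(a)y(a)^2}\tau .
\end{align*}
Summing over the edges proves (i).

(ii) Put $z=y^+-y$ and $F=G'(\nabla y)$. Since $G''\le1$,
\[
\sum\omega[G(\nabla y^+)-G(\nabla y)]\le\sum\Big(F\,\nabla(\omega z)-F\,z(b)\nabla\omega+\tfrac12\omega(a)|\nabla z|^2\Big).
\]
The first terms sum to $\langle\nabla^*F,\omega z\rangle=-\beta^{-1}\|z\|_\omega^2$. On each edge, the other two are together at most
\[
\frac{\omega(a)F^2}{2\tau}\one\{\nabla\omega\ne0\}+\omega(a)z(a)^2+\tfrac52\omega(b)z(b)^2 .
\]
Each pixel is the first endpoint of $D/2$ edges and the second endpoint of $D/2$ edges. The terms containing $z$ therefore total at most $(2D-\beta^{-1})\|z\|_\omega^2\le-\|z\|_\omega^2$. This proves (ii). \qed

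\end{document}
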